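\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{A Necessary and Sufficient Condition for\\ Dimension-Independent Sampling with a Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A posterior with a Gaussian prior can sometimes be sampled at a cost that does not grow with the dimension. \citet{huang} proved such a bound under a log-Sobolev inequality (LSI). It is proportional to $\Tr(H)$, where $H$ dominates the squared Hessian of the negative log-likelihood. We show that this trace marks the exact limit of dimension-independent sampling. If $H$ has eigenvalues $\lambda_1^2\ge\lambda_2^2\ge\cdots$, then a bounded number of value and gradient queries suffices in every dimension if and only if $\sum_j\lambda_j^2<\infty$. Necessity holds for all randomized adaptive algorithms, for strongly log-concave targets, and however slowly the series diverges. We also determine the cost of crossing the threshold. When $\Tr(H^2)$ is bounded, we give a sampler for LSI targets that uses $O(\log^2\Tr(H))$ gradients. This is optimal up to a constant factor whenever $\Tr(H)\ge(\log d)^{1+\delta}$. The main new tool is a lower-bound argument that adds up vanishingly small errors over many spectral scales.
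\end{abstract}

\section{Introduction}

Minimizing a smooth, strongly convex function $U$ on $\R^d$ takes a number of gradient evaluations that is independent of $d$. Sampling from $p_*\propto e^{-U}$ does not have this property, even when $U$ is quadratic \citep{chewi}. In Bayesian inference the dimension is often the size of a discretization or of a feature expansion, and one would like to increase it at no cost in the number of iterations. It is therefore important to know for which posteriors this can be done.

Write $U=f+g$, where $g$ is the potential of a Gaussian prior. \citet{freund} observed that a Langevin algorithm which integrates the prior exactly pays only for the curvature of $f$. For convex $f$ they obtained bounds in terms of the trace of its Hessian. \citet{huang} replaced convexity by an LSI with constant $\alpha$. If $(\nabla^2f)^2\preceq H$ everywhere, they reach KL error $\epsilon$ in $\tilde O(\Tr(H)/(\alpha^2\epsilon))$ iterations for small $\epsilon$.

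There are good reasons to suspect that a bounded $\Tr(H)$ is more than one needs. For a Gaussian target, one gradient gives KL error $O(\Tr(H^2))$, however large $\Tr(H)$ is (Section~\ref{sec:examples}). For general well-conditioned targets, the polynomial dimension dependence of Langevin algorithms has been reduced to $d^{o(1)}$ \citep{openai}. The known lower bounds are stated for Hessians that differ from that of the prior by a constant in every direction, and so they leave the effect of spectral decay undetermined. This leads to the question
\begin{quote}\centering
\emph{Exactly how fast must the spectrum of $H$ decay for some algorithm to sample with a number of queries independent of the dimension?}
\end{quote}
We answer it for every spectrum. Our contributions are as follows.
\begin{itemize}
\item We prove that dimension-independent sampling is possible if and only if $\Tr(H)$ stays bounded (Theorem~\ref{thm:main}). Thus no first-order algorithm can weaken the condition found by \citet{huang}.
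\item We give a sampler for LSI targets that uses $O(\log^2\Tr(H))$ gradients when $\Tr(H^2)$, $\alpha$ and the accuracy are fixed (Theorem~\ref{thm:upper}). Together with an adaptation of a lower bound of \citet{zs}, this determines the query complexity up to constants for a range of spectra beyond the threshold (Corollary~\ref{cor:tight}).
\item On the technical side, we show how to prove a lower bound when no single spectral scale is hard. The hard instance has many independent blocks in a hidden basis. An algorithm must use the same coefficients in all blocks, and these can be tuned to only a bounded number of scales.
\end{itemize}

\section{Related Work}

\paragraph{Dimension-free samplers.} Besides \citet{freund} and \citet{huang}, bounds in terms of Hessian traces are known for underdamped Langevin algorithms \citep{liu,zhang}. All of them are polynomial in the relevant trace. Function-space MCMC \citep{cotter,hairer} achieves independence of the mesh for posteriors that have a density with respect to an infinite-dimensional Gaussian prior. These works give sufficient conditions for particular algorithms.

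\paragraph{Samplers based on smoothing.} The proximal sampler was introduced by \citet{lst} and analyzed under an LSI by \citet{ccsw}. Gaussian smoothing and high-order integration give dimension dependence $d^{1/5}$ at high accuracy \citep{cclza,cclzb} and $d^{o(1)}$ at constant accuracy \citep{openai}. \citet{guo} extend the latter result to LSI targets. Our sampler takes three ideas from this line of work: smooth the target, integrate a flow by high-order quadrature, and let Gaussian noise mask the noise of a gradient estimator. The last idea goes back at least to \citet{das}. What is new here is a one-step error governed by $\Tr(H^2)$, and a schedule whose total cost is optimal.

\paragraph{Lower bounds.} Gaussian targets of constant condition number need $\Theta(\log d)$ queries \citep{chewi,zsg}. \citet{dogariu} proves that $\Omega(\log d)$ parallel rounds are needed for log-concave targets. The closest work to ours is \citet{zs}, who prove a lower bound of $\exp(\Omega(\log^{1/3}d))$ queries at condition number $2$. As a first step they obtain $\Omega(\log^2d)$ from a random polynomial with components of many degrees, a test on the value of each component, and a Cauchy-matrix rank argument. Lemma~\ref{lem:gap} and Appendix~\ref{app:single} follow that argument at small amplitude, and we claim no novelty for its mechanism. It gives a growing lower bound only when $\sup_jj\lambda_j^2=\infty$. The exact threshold requires the different argument of Appendix~\ref{app:main}.

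\section{Problem Setup and Preliminaries}

This section fixes the notation and the query model, presents the sampler, and explains the obstacles.

\paragraph{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_2=(\E|X|^2)^{1/2}$. The standard Gaussian measure is $\gamma$, and $\xi,\xi_0,\xi_1,\dots$ are independent standard Gaussian vectors. For a function $f$, let $p_f$ be the probability measure proportional to $e^{-f}\gamma$. The R\'enyi divergence of order $q$ is $\mathcal R_q$. A measure $p_*$ satisfies the $\alpha$-LSI if $2\alpha\KL(p\|p_*)\le\E_p|\nabla\log(p/p_*)|^2$ for all smooth $p$. The all-ones vector is $\one$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

\paragraph{Problem setup.} Fix $\alpha,\epsilon\in(0,1/2]$ and a sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$. The target is $p_*\propto e^{-f-g}$ on $\R^d$, under the following assumptions.
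\begin{itemize}
\item[{\bf[A1]}] The prior is standard Gaussian: $g(x)=|x|^2/2$, so that $p_*=p_f$.
\item[{\bf[A2]}] $f\in C^2(\R^d)$ and $\nabla f(0)=0$.
\item[{\bf[A3]}] There is a symmetric matrix $H$ with eigenvalues $\lambda_1^2,\dots,\lambda_d^2$ such that $(\nabla^2f(x))^2\preceq H$ for all $x$.
\item[{\bf[A4]}] $p_f$ satisfies the $\alpha$-LSI.
\end{itemize}
This is the setting of \citet{huang}, rescaled, with a stationary point of $U$ placed at the origin. That normalization removes the cost of optimizing from an arbitrarily distant start. Neither $f$ nor $U$ has to be convex. Integrating [A3] along a segment gives
\begin{equation}\label{eq:lip}
|\nabla f(x)-\nabla f(y)|\le|H^{1/2}(x-y)|.
\end{equation}

An algorithm knows $d,\lambda,\alpha,\epsilon$, but not the eigenvectors of $H$. The Langevin algorithm with prior diffusion does not use them either. A query at $x$ returns $(f(x),\nabla f(x))$. Queries may be randomized and adaptive, and computation is free. Let $Q_d(\lambda)$ be the least $N$ such that some algorithm with at most $N$ queries has output law within total variation (TV) distance $\epsilon$ of $p_f$, for every $f$ satisfying [A1]--[A4].

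\paragraph{The sampler.} Algorithm~\ref{alg} tracks the smoothed targets $p_f*\cN(0,hI)$ while $h$ decreases. As in prior diffusion, the prior is handled exactly, here through $\mu$ and $\sigma$. Let $r=2/\sqrt5$, and let $(\rho_i,w_i)_{i\le m}$ be the nodes and weights of the $m$-point Gauss--Legendre rule on $[0,r]$. The weights are positive and sum to $r$, and the rule is exact for polynomials of degree less than $2m$.

\begin{algorithm}[t]
\caption{Annealed proximal sampler with exact prior}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} an order $m$ and levels $h_0,\dots,h_T$ with $h_{k+1}\in\{h_k,h_k/2\}$.
\STATE Draw $y_0\sim\cN(0,(1+h_0)I)$.
\FOR{$k=0$ to $T-1$}
\STATE Set $\mu=y_k/(1+h_k)$, $\sigma^2=h_k/(1+h_k)$, $\phi(x)=f(\mu+\sigma x)$. Draw fresh $\xi_0,\dots,\xi_4$.
\STATE {\bf Stage 1:} Set $a_0=0$, $a_{i+1}=-\nabla\phi(a_i+\xi_1)$ for $i<m$, and $a=a_m$.
\STATE {\bf Stage 2:} Set
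$\hat x=\frac1r\Big(\xi_0-\sum_{i=1}^mw_i\nabla\phi\big(a+\rho_i\xi_0+\sqrt{1-\rho_i^2}\,\xi_2\big)\Big)+\frac12\xi_3$.
\STATE Set $y_{k+1}=\mu+\sigma\hat x+\sqrt{h_{k+1}-\sigma^2/2}\;\xi_4$.
\ENDFOR
\STATE {\bf Return} a draw from $\cN\big(y_T/(1+h_T),\,h_T(1+h_T)^{-1}I\big)$.
\end{algorithmic}
\end{algorithm}

\paragraph{Main difficulties.} Consider $\lambda_j^2=1/(j\log(j+1))$. The trace diverges, but the eigenvalues at any one scale contribute $o(1)$ to it. Each scale on its own is therefore sampled well by the prior, and a lower bound must add up small errors from many scales. Meanwhile the algorithm sees exact real numbers. It can multiply gradients by huge coefficients, take arbitrarily fine differences, and query where a hard potential is cut off. The errors must survive all of these operations.

For the upper bound, both the initial KL divergence and the variance of a gradient can be of order $\Tr(H)$. Each may cost only a logarithm.

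\section{Theoretical Results}

We state the characterization first and the rates second. Table~\ref{tab} compares them with earlier results. Complete proofs are in the appendices.

\paragraph{The threshold for dimension independence.}

\begin{theorem}\label{thm:main}
For all $\alpha,\epsilon\in(0,1/2]$ and every nonincreasing sequence $\lambda\ge0$,
\[
\sup_dQ_d(\lambda)<\infty\quad\Longleftrightarrow\quad\sum_{j=1}^\infty\lambda_j^2<\infty .
\]
If the series diverges, then for every $N$ and all sufficiently large $d$, every algorithm with $N$ queries has TV error at least $0.9$ on some $f$ that satisfies {\rm[A1]--[A4]} and $\|\nabla^2f\|\le1/2$.
\end{theorem}

The hard targets are strongly log-concave. Hence the threshold is the same under strong log-concavity as under an LSI. It is also the same for the expected number of queries, because stopping an algorithm at three times its expected cost adds at most $1/3$ to its error.

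\paragraph{The cost beyond the threshold.}

\begin{theorem}\label{thm:upper}
Under {\rm[A1]--[A4]}, Algorithm~\ref{alg} with the parameters of Appendix~\ref{app:schedule} has TV error at most $\epsilon$ and uses at most
\[
\mathrm{poly}\big(1+\Tr(H^2),\,1/\alpha,\,1/\epsilon\big)\cdot\log^2\big(3+\Tr(H)\big)
\]
gradient evaluations. The polynomial is universal.
\end{theorem}

The method of \citet{zs} gives the following counterpart.

\begin{proposition}\label{prop:lower}
Let $\tau_*=\max_{j\le d}j\min(\lambda_j,1/2)^2$. If $\tau_*\ge C$, then $Q_d(\lambda)\ge c\log^2\tau_*$. This holds even if the algorithm knows $H$.
\end{proposition}

Since $\Tr(H)\le(1+\log d)\tau_*+4\Tr(H^2)$, the two bounds match except very close to the threshold.

\begin{corollary}\label{cor:tight}
Fix $\alpha,\epsilon$ and $\delta>0$. If $\Tr(H^2)=O(1)$ and $\Tr(H)\ge(\log d)^{1+\delta}$ as $d\to\infty$, then
\[
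Q_d(\lambda)=\Theta\big(\log^2\Tr(H)\big).
\]
Here $\lambda$ may depend on $d$.
\end{corollary}

\begin{table}[t]\centering\small
\begin{tabular}{lll}
\toprule
Reference & Targets & Queries\\
\midrule
\citet{huang} & LSI, $(\nabla^2f)^2\preceq H$ & $\tilde O(\Tr(H)/(\alpha\epsilon)^2)$\\
\citet{openai} & condition number $2$ & $d^{o(1)}$\\
\citet{zs} & condition number $2$ & $\exp(\Omega(\log^{1/3}d))$\\
\midrule
Theorem~\ref{thm:main} & [A1]--[A4] & bounded iff $\sum_j\lambda_j^2<\infty$\\
Theorem~\ref{thm:upper} & also $\Tr(H^2)=O(1)$ & $O(\log^2(3+\Tr(H)))$\\
Corollary~\ref{cor:tight} & also $\Tr(H)\ge(\log d)^{1+\delta}$ & $\Theta(\log^2\Tr(H))$\\
\bottomrule
\end{tabular}
\caption{Query bounds in total variation. The first row shows the leading term for small $\epsilon$. In the other rows $\alpha$ and $\epsilon$ are fixed.}\label{tab}
\end{table}

\subsection{Proof sketch}

\paragraph{One step of the sampler.} Stage 2 approximates the heat-flow transport from $\gamma$ to a smoothed version of $p_\phi$, to first order in $\phi$. The only first-order error comes from the quadrature, and it is exponentially small in $m$. Every other error contains the Hessian twice. This gives the following bound.

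\begin{lemma}\label{lem:step}
Let $\phi\in C^2$ satisfy $(\nabla^2\phi)^2\preceq G\preceq I/16$, and let $X\sim p_\phi$. The point $\hat x$ computed by Stages 1 and 2 satisfies
\[
\KL\big(\mathrm{law}(\hat x)\,\big\|\,\mathrm{law}(X+\xi/\sqrt2)\big)\le C\Tr(G^2)+C(2/3)^m\big(\Tr(G)+|\E_\gamma\nabla\phi|^2\big).
\]
\end{lemma}

We need $O(\log\Tr(H))$ steps to mix and to remove the smoothing, and we take $m=O(\log\Tr(H))$.

\paragraph{The obstruction at one scale.} Let $f$ be approximately $\beta\sum_{k=2}^DZ_k$, where $Z_k$ is a random homogeneous polynomial of degree $k$ and unit variance. At a sample from $p_f$, the vector $(Z_k)_k$ has mean about $-\beta\one$. With $N$ gradients, an algorithm can only shift this vector by an element of
\begin{equation}\label{eq:cone}
\cV=\Big\{\Big(k\sum_{i=1}^Nw_i\rho_i^{k-1}\Big)_{k=2}^D:\ w,\rho\in\R^N\Big\}\subset\R^{D-1}.
\end{equation}
This set is closed under multiplication by real scalars, and it stays away from $\one$.

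\begin{lemma}\label{lem:gap}
For every $N\ge1$ there is a $D\le e^{C\sqrt N}$ such that $\delta_N:=\dist(\one,\cV)\ge e^{-C\sqrt N}$.
\end{lemma}

If the amplitude $\beta$ can be large, this gap exceeds the noise and Proposition~\ref{prop:lower} follows.

\paragraph{Adding up the scales.} For Theorem~\ref{thm:main}, we use independent blocks of dimensions $4^b$ and amplitudes $\beta_b\le1$, where $M\approx\sum_b\beta_b^2$ is large. After a random rotation, every algorithm becomes a method that forms linear combinations of Gaussian vectors and gradients. Its coefficients $\theta$ are common to all blocks.

Fix $\theta$. In block $b$, the mean square error of the first-order description above is a polynomial in $2^{-b}$. It has bounded degree and no constant term. Its coefficients can be arbitrarily large, but such a polynomial is either very small or very large at all but boundedly many $b$. Where it is small, the block is shifted within a subspace of $\cV$ that depends only on $\theta$. Where it is large, a truncated statistic ignores the block. Queries near the cutoff are handled by using $N+1$ cutoff radii, one of which all $N$ queries avoid.

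A uniform law of large numbers then allows $\theta$ to be chosen adaptively. The resulting statistic is within $O(\sqrt M)$ of $\cV$ for the algorithm, and at distance $\Omega(M)$ for the target.

\subsection{Discussion on specific examples}\label{sec:examples}

\paragraph{Decaying spectra.} For $\lambda_j=j^{-s}$, the complexity is bounded exactly when $s>1/2$. At $s=1/2$ it is unbounded and $O((\log\log d)^2)$. For $1/4<s<1/2$ it is $\Theta(\log^2d)$. Theorem~\ref{thm:main} also separates much closer spectra: for $\lambda_j^2=1/(j\log^s(j+1))$ with $s\ge0$, the complexity is bounded exactly when $s>1$.

\paragraph{Nearly isotropic targets.} Suppose only that $\|\nabla^2U-I\|\le d^{-s}$, so that $H=d^{-2s}I$. The complexity is $O(1)$ for $s\ge1/2$ and $\Theta(\log^2d)$ for $1/4\le s<1/2$.

\paragraph{Gaussian targets.} Let $f(x)=x^\top Ax/2$ with $\|A\|\le1/2$. Since $(1+t)(1-t/2)^2=1+O(t^2)$, the point $\xi-\nabla f(\xi)/2$ has KL error $O(\Tr(A^4))$. So in the previous example with $1/4<s<1/2$, Gaussians need one query while general targets need $\Theta(\log^2d)$. By the Feldman--H\'ajek theorem, $\Tr(A^2)<\infty$ is the condition for the Gaussian posterior to be equivalent to the prior in infinite dimension. That condition is no barrier to sampling Gaussians. Theorem~\ref{thm:main} shows that it is exactly the barrier for the full class.

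\section{Conclusions and Future Work}

A bounded $\Tr(H)$ is necessary and sufficient for dimension-independent sampling under [A1]--[A4]. Past this threshold the cost is $\Theta(\log^2\Tr(H))$ in the range of Corollary~\ref{cor:tight}.

Three questions remain open. First, our proof gives no useful rate when $\sup_jj\lambda_j^2<\infty$, and it is natural to ask whether $\log^2\Tr(H)$ is correct there too. Second, in that same range the proof uses the fact that the eigenvectors of $H$ are unknown, so knowing them might help. Third, we do not know the rate when $\Tr(H^2)$ is unbounded. By \citet{zs}, it eventually exceeds every power of $\log\Tr(H)$.

\appendix

\section{Convergence of the sampler}

\subsection{A transport estimate}

We use the heat-flow map of \citet{km}.

\begin{lemma}\label{lem:flow}
Let $\psi\in C^2$ with $\|\nabla^2\psi\|\le1/4$, and let $X\sim p_\psi$. For $\rho\in[0,1]$ put $W_\rho=\rho X+\sqrt{1-\rho^2}\,\xi$ and $v_\rho(x)=\E[\nabla\psi(X)\mid W_\rho=x]$. The solution of $\dot x_\rho=-v_\rho(x_\rho)$, $x_0=\xi_0$, has the law of $W_\rho$ at time $\rho$. Consequently, for every matrix $A$,
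\begin{equation}\label{eq:flow}
\|A(x_\rho-\xi_0)\|_2\le\|A\nabla\psi(X)\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $s=\sqrt{1-\rho^2}$ and $W'=sX-\rho\xi$. Then $X=\rho W_\rho+sW'$ and $\partial_\rho W_\rho=W'/s$. Given $W_\rho=x$, the vector $W'$ has law $p_{\psi_x}$, where $\psi_x(z)=\psi(\rho x+sz)$. Integration by parts gives $\E[W'\mid W_\rho=x]=-sv_\rho(x)$. So the laws of $W_\rho$ solve the continuity equation with velocity $-v_\rho$.

The Jacobian of $v_\rho$ is $\rho(\E[\nabla^2\psi(X)\mid x]-\mathrm{Cov}[\nabla\psi(X)\mid x])$. It is uniformly bounded because $p_{\psi_x}$ is $3/4$-strongly log-concave. Hence the solution of the continuity equation is unique and is given by the flow. Finally, $\|Av_\rho(x_\rho)\|_2\le\|A\nabla\psi(X)\|_2$ by Jensen's inequality, and integrating in $\rho$ gives \eqref{eq:flow}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}

Condition on $a$, and set $\psi(x)=\phi(a+x)+\langle a,x\rangle$. Then $X-a\sim p_\psi$. Both $\nabla\phi$ and $\nabla\psi$ satisfy \eqref{eq:lip} with $G$ in place of $H$. Take $x_\rho$ and $v_\rho$ from Lemma~\ref{lem:flow}. Since $\sqrt{1-r^2}/r=1/2$, the point
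\[
x^*=a+\frac1r\Big(\xi_0-\int_0^rv_\rho(x_\rho)\,d\rho\Big)+\frac{\xi_3}2
\]
has the law of $X+\xi/\sqrt2$. Since $\sum_iw_i=r$,
\[
\hat x=a+\frac{\xi_0-V}r+\frac{\xi_3}2,\qquad V=\sum_iw_i\nabla\psi\big(\rho_i\xi_0+\sqrt{1-\rho_i^2}\,\xi_2\big).
\]
Let $g_\rho(x)=\E\nabla\psi(\rho x+\sqrt{1-\rho^2}\,\xi)$. The mean of $V$ over $\xi_2$ is $\bar V=\sum_iw_ig_{\rho_i}(\xi_0)$. Put $Y=2(\bar V-V)/r$, which is centered given $(a,\xi_0)$. The KL divergence between the laws of $\hat x$ and $x^*$ given $(a,\xi_0)$ equals
\begin{equation}\label{eq:split}
\KL\big(\mathrm{law}(Y+\xi_3)\,\|\,\gamma\big)+\frac2{r^2}\Big|\bar V-\int_0^rv_\rho(x_\rho)\,d\rho\Big|^2 .
\end{equation}
By convexity of the KL divergence, it suffices to bound the expectation of \eqref{eq:split}.

\paragraph{The noise.} For each vector $z$, the function $\xi_2\mapsto\langle z,Y\rangle$ is $2|G^{1/2}z|$-Lipschitz. Thus $\E e^{\langle z,Y\rangle}\le e^{2z^\top Gz}$. Let $Y'$ be an independent copy of $Y$. Since $\KL\le\log(1+\chi^2)$, the first term of \eqref{eq:split} is at most
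\[
\log\E e^{\langle Y,Y'\rangle}\le\log\E e^{2Y^\top GY}=\log\E e^{\langle2G^{1/2}\xi,Y\rangle}\le\log\E e^{8\xi^\top G^2\xi}=-\tfrac12\log\det(I-16G^2)\le9\Tr(G^2).
\]

\paragraph{The bias.} Let $S=(\E_{p_\psi}|G^{1/2}\nabla\psi|^2)^{1/2}$. Split the vector in the second term of \eqref{eq:split} as
\[
\Big(\bar V-\int_0^rg_\rho(\xi_0)\,d\rho\Big)+\int_0^r\big(g_\rho(\xi_0)-g_\rho(x_\rho)\big)d\rho+\int_0^r\big(g_\rho(x_\rho)-v_\rho(x_\rho)\big)d\rho .
\]
For the first part, note that $g_\rho$ multiplies the Hermite component of $\nabla\psi$ of degree $k$ by $\rho^k$. The numbers $\sum_iw_i\rho_i^k$ and $\int_0^r\rho^kd\rho$ agree for $k<2m$, and otherwise both lie in $[0,r^{2m}]$. By the Gaussian Poincar\'e inequality, the squared $L^2$ norm of this part is at most $r^{4m}\Tr(G)\le(2/3)^m\Tr(G)$.

For the second part, $|g_\rho(\xi_0)-g_\rho(x_\rho)|\le|G^{1/2}(x_\rho-\xi_0)|$. By \eqref{eq:flow}, its $L^2$ norm is at most $S$.

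For the third part, fix $x$ and apply \eqref{eq:flow} at time $1$ to the function $\psi_x$ from the proof of Lemma~\ref{lem:flow}. This couples $p_{\psi_x}$ with $\gamma$. By \eqref{eq:lip}, $|g_\rho(x)-v_\rho(x)|^2$ is then at most the conditional mean of $|G^{1/2}\nabla\psi|^2$ given $W_\rho=x$. Averaging over $x=x_\rho$ shows that this part also has $L^2$ norm at most $S$.

\paragraph{The centering.} It remains to bound $\E S^2$. By \eqref{eq:lip}, \eqref{eq:flow} and $\|G^{1/2}\|\le1/4$,
\[
S=\|G^{1/2}\nabla\psi(x_1)\|_2\le\|G^{1/2}\nabla\psi(\xi_0)\|_2+S/4 .
\]
The Jacobian of $G^{1/2}\nabla\phi$ has squared Frobenius norm at most $\Tr(G^2)$. Writing $\bar g(z)=\E\nabla\phi(z+\xi)$, the Poincar\'e inequality therefore gives
\[
\tfrac34S\le\sqrt{\Tr(G^2)}+|G^{1/2}(a+\bar g(a))| .
\]
The map $\bar g$ is $1/4$-Lipschitz, so there is a point $\bar a$ with $\bar a=-\bar g(\bar a)$ and $|\bar a|\le\frac43|\bar g(0)|$. Also $|G^{1/2}(a+\bar g(a))|\le\frac54|G^{1/2}(a-\bar a)|$. Now let $e_i=\|G^{1/2}(a_i-\bar a)\|_2$. The identity
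\[
\bar a-a_{i+1}=\big(\nabla\phi(a_i+\xi_1)-\nabla\phi(\bar a+\xi_1)\big)+\big(\nabla\phi(\bar a+\xi_1)-\bar g(\bar a)\big)
\]
gives $e_{i+1}\le e_i/4+\sqrt{\Tr(G^2)}$. Hence $\E S^2\le C\Tr(G^2)+C\,16^{-m}|\bar g(0)|^2$, which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:schedule}

Let $\tau=\Tr(H)$, $\iota=\log(3+\tau)$, $\Lambda=1+\Tr(H^2)$, $L=\Lambda^{1/4}\ge\lambda_1$ and $h_0=1/(4L)$. The quantities $P_1,P_2,\dots$ below are bounded by universal polynomials in $\Lambda,1/\alpha,1/\epsilon$.

\paragraph{Comparison with an ideal chain.} Let $p^h=p_f*\cN(0,hI)$. If $X\sim p_f$, then the law of $X$ given $X+\sqrt{h_k}\,\xi=y_k$ is that of $\mu+\sigma X'$ with $X'\sim p_\phi$. The \emph{ideal step} draws from this conditional law and adds $\cN(0,h_{k+1}I)$ noise. It maps $p^{h_k}$ to $p^{h_{k+1}}$, so it does not increase the divergence from these measures.

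Lemma~\ref{lem:step} applies with $G=\sigma^4H$. By [A2] and \eqref{eq:lip}, $\|\nabla\phi(\xi)\|_2\le\sigma(|H^{1/2}y_k|+\sqrt\tau)$. So, given $y_k$, the KL divergence of the actual step from the ideal step is at most
\begin{equation}\label{eq:steperr}
C\Lambda h_k^4+C(2/3)^m\big(\tau+|H^{1/2}y_k|^2\big).
\end{equation}
Given $y_k$, every gradient evaluated in Stages 1 and 2 has $L^2$ norm at most $2\|\nabla\phi(\xi)\|_2$, since $\nabla\phi$ is $1/4$-Lipschitz. It follows that $\|H^{1/2}y_{k+1}\|_2\le2\|H^{1/2}y_k\|_2+C\sqrt\tau$, and so $\E|H^{1/2}y_k|^2\le C4^k\tau$.

Choose $m=\lceil C(T+\iota+\log(1/\epsilon))\rceil$. Then the second terms of \eqref{eq:steperr} sum to at most $\epsilon^2/100$ in expectation. Consider any run of consecutive steps, and start the ideal chain from the algorithm's law at its beginning. By the chain rule, the KL divergence of the algorithm from the ideal chain at its end is at most
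\begin{equation}\label{eq:run}
C\Lambda\sum_{k\text{ in the run}}h_k^4+\epsilon^2/100 .
\end{equation}

\paragraph{The initial law.} By [A4] and \eqref{eq:lip}, $\KL(\gamma\|p_f)\le\E_\gamma|\nabla f|^2/(2\alpha)\le\tau/(2\alpha)$. Let $t=1/(4L)$. We use the inequality $\E_\gamma e^{u-\E_\gamma u}\le\E_\gamma e^{\pi^2|\nabla u|^2/8}$ of \citet{pisier} with $u=tf$. As $|\nabla f(x)|^2\le x^\top Hx$,
\[
\mathcal R_{1+t}(\gamma\|p_f)=\KL(\gamma\|p_f)+\tfrac1t\log\E_\gamma e^{t(f-\E_\gamma f)}\le\frac\tau{2\alpha}+4t\tau\le\frac\tau\alpha .
\]
By data processing, the same bound holds for $\mathcal R_{1+t}(\mathrm{law}(y_0)\|p^{h_0})$.

\paragraph{First phase.} Take $\lceil P_1\iota\rceil$ steps at level $h_0$. Then halve the level until it reaches a value $h'$ chosen below. For a suitable $P_1$, Lemma~\ref{lem:prox} shows that the ideal chain ends in a law $p^\circ$ with $\mathcal R_{1+t}(p^\circ\|p^{h'})\le1$. Let $\hat p$ be the algorithm's law at this time. The Donsker--Varadhan inequality, applied to $t\log(p^\circ/p^{h'})$, and \eqref{eq:run} give
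\[
\KL(\hat p\|p^{h'})\le(1+1/t)\KL(\hat p\|p^\circ)+\mathcal R_{1+t}(p^\circ\|p^{h'})\le P_2\iota .
\]
Here $P_2$ does not depend on $h'$, because the halving steps contribute a geometric series.

\paragraph{Second phase.} Take $1+\lceil h'^{-2}\rceil$ steps at level $h'$. Then halve the level until it reaches $h_T$. By Lemma~\ref{lem:prox}, the ideal chain started from $\hat p$ ends at KL divergence at most $P_2\iota e^{-\alpha/h'}\le2P_2\iota h'^2/\alpha^2$ from $p^{h_T}$. By \eqref{eq:run}, the algorithm ends at KL divergence at most $C\Lambda h'^2+\epsilon^2/100$ from that chain. Let $h'$ be the largest $2^{-j}h_0$, $j\ge0$, with $h'^2\le1/(P_3\iota)$. For a suitable $P_3$, both divergences are at most $\epsilon^2/50$. By Pinsker's inequality, the law of $y_T$ is within TV distance $\epsilon/5$ of $p^{h_T}$.

\paragraph{The output.} The last line of the algorithm replaces $p_\phi$ by $\gamma$. The Gaussian LSI gives $\KL(p_\phi\|\gamma)\le\frac12\E_{p_\phi}|\nabla\phi|^2$. So if $y_T\sim p^{h_T}$, the KL divergence of $p_f$ from the output law is at most $\frac12h_T\E_{p_f}|\nabla f|^2$. The LSI implies $W_2^2(\gamma,p_f)\le\frac2\alpha\KL(\gamma\|p_f)\le\tau/\alpha^2$ \citep{ov}. Hence $\E_{p_f}|\nabla f|^2\le(1+L/\alpha)^2\tau$. Stopping once $h_T\le1/(P_4(1+\tau))$ makes this last TV error at most $\epsilon/2$.

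Both $T$ and $m$ are at most $P_5\iota$, and the algorithm evaluates $2mT$ gradients. \qed

\section{The lower bound at a single scale}\label{app:single}

In both lower bounds we extend the algorithm so that it makes exactly $N\ge1$ queries on every smooth $f$, whether or not $f$ satisfies the assumptions.

\subsection{Proof of Lemma~\ref{lem:gap}}

Let $s=\lceil\sqrt N\rceil$, $k_0=s$ and $k_{i+1}=\lceil(1+1/s)k_i\rceil\le(1+2/s)k_i$. Set $D=2k_N\le2se^{2s}$. The Cauchy matrix $\Gamma=(1/(k_i+k_j))_{i,j=0}^N$ is positive definite. Since $k_{i+1}/k_i\ge e^{1/(2s)}$, Cauchy's determinant formula gives
\[
(\Gamma^{-1})_{ii}=2k_i\prod_{j\ne i}\Big(\frac{k_i+k_j}{k_i-k_j}\Big)^2\le D\prod_{l\ge1}\coth^4\Big(\frac l{4s}\Big)\le De^{2\pi^2s}.
\]
The last step uses $\int_0^\infty\log\coth(x/2)\,dx=\pi^2/4$. Thus $\lambda_{\min}(\Gamma)\ge1/\Tr(\Gamma^{-1})\ge e^{-Cs}$.

For $y\in\cV$, the matrix with entries $y_{k_i+k_j}/(k_i+k_j)=\sum_{l\le N}w_l\rho_l^{k_i}\rho_l^{k_j-1}$ has rank at most $N$, so it is singular. Its distance from $\Gamma$ in operator norm is at most $(N+1)|y-\one|$. Therefore $(N+1)|y-\one|\ge\lambda_{\min}(\Gamma)$. \qed

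\subsection{The random potential}

For $2\le k\le D$, let $J_k\in(\R^n)^{\otimes k}$ have independent standard Gaussian entries. Set
\[
Z_k(u)=\langle J_k,u^{\otimes k}\rangle,\qquad Z=\sum_kZ_k,\qquad\mathbf Z=(Z_k)_{k=2}^D .
\]
Then $\E Z_k(u)Z_k(u')=\langle u,u'\rangle^k$. Fix a $C^2$ function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$, vanishes on $[1,\infty)$, and is a polynomial on $[0,1]$. For $\beta>0$ and $R\ge1$ define
\begin{equation}\label{eq:F}
\chi_R(u)=\chi\big(D(|u|^2/R-1)\big),\qquad F(x)=\beta\,(\chi_RZ)(x/\sqrt n).
\end{equation}
The function $F$ has compact support, and $\nabla F(0)=0$. Write $\bar x=x/|x|$, with any fixed unit vector when $x=0$.

\begin{lemma}\label{lem:F}
Let $K=C_0D^4R^{D/2}$ for a large absolute constant $C_0$.
\begin{itemize}
\item[(i)] With probability at least $1-e^{-n}$, we have $\|\nabla^lZ_k(u)\|\le2k^{l+1}|u|^{k-l}\sqrt n$ for all $u$, $k$ and $l\le2$, and $\sup_x\|\nabla^2F(x)\|\le K\beta/\sqrt n$.
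\item[(ii)] Draw $J=(J_k)_k$ and then $X\sim p_F$. The law of $(X,\mathbf Z(\bar X))$ is within TV distance $C(1+\beta)^2K/\sqrt n$ of $\gamma\otimes\cN(-\beta\one,I)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For unit vectors, $|\bigotimes_iv_i-\bigotimes_iv_i'|^2\le\sum_i|v_i-v_i'|^2$. By the Sudakov--Fernique inequality, the supremum of $\langle J_k,v_1\otimes\dots\otimes v_k\rangle$ over unit vectors has mean at most $k\sqrt n$. It exceeds $2k\sqrt n$ with probability at most $e^{-k^2n/2}$, and a union bound gives the first claim. On the support of $\chi_R$ we have $|u|^j\le2R^{D/2}$ for $0\le j\le D$, and $\|\nabla^l\chi_R\|\le CD^l$. The product rule gives the second claim.

(ii) We may assume that $\varepsilon_0=(1+\beta)^2K/\sqrt n$ is small. Consider the following densities with respect to $\mathrm{law}(J)\otimes\gamma$:
\[
\tilde p=e^{-F(x)-\beta^2(D-1)/2},\qquad q=e^{-\beta Z(\bar x)-\beta^2(D-1)/2}.
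\]
The true joint density is $p=\tilde p/\int\tilde p\,d\gamma$. The density $q$ has total mass one, and under it $(X,\mathbf Z(\bar X))$ has the stated product law. We have
\[
\|p-\tilde p\|_{L^1}=\E\Big|\int\tilde p\,d\gamma-1\Big|\le\|\tilde p-q\|_{L^1}+\E\Big|\int q\,d\gamma-1\Big| ,
\]
so it suffices to bound the last two terms by $C\varepsilon_0$.

Let $\varrho$ be the inner product of two independent uniform unit vectors. Its even moments are at most those of $\cN(0,1/n)$. Hence
\[
\E\Big(\int q\,d\gamma\Big)^2=\E e^{\beta^2\sum_k\varrho^k}\le\E e^{\beta^2D\varrho^2}\le(1-2\beta^2D/n)^{-1/2}\le1+C\varepsilon_0^2 .
\]
Next, $\tilde p/q=e^{-\Xi}$, where $\Xi=\beta\sum_kc_kZ_k(\bar x)$, $c_k=\chi_R(u)|u|^k-1$ and $u=x/\sqrt n$. Each $c_k$ vanishes at $|u|=1$ and is $CDR^{D/2}$-Lipschitz in $|u|$. So $\sum_k|c_k|\le K\big||u|-1\big|$. Under $q$ and given $x$, the variable $\Xi$ is Gaussian. Its mean and standard deviation are at most $\varepsilon_0\zeta$ in absolute value, where $\zeta=\big||x|-\sqrt n\big|$ has Gaussian tails with absolute constants. Therefore
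\[
\|\tilde p-q\|_{L^1}=\E_q|e^{-\Xi}-1|\le C\,\E\big[\varepsilon_0\zeta e^{C\varepsilon_0^2\zeta^2}\big]\le C\varepsilon_0 .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $n$ attain the maximum in $\tau_*$. Take $D$ from Lemma~\ref{lem:gap}, $R=1$ and $\beta=21(N+\sqrt D)/\delta_N$. Let $f$ be the function \eqref{eq:F} of the first $n$ coordinates. Both $K$ and $\beta$ are $e^{O(\sqrt N)}$. Suppose that $\tau_*\ge e^{C\sqrt N}$ for a large $C$. Then $\|\nabla^2F\|\le\min(\lambda_n,1/2)$ with probability at least $0.99$. On this event [A1]--[A4] hold with $H=\mathrm{diag}(\lambda_j^2)$. Also, the distance in Lemma~\ref{lem:F}(ii) is at most $0.01$. We show that $N$ queries do not suffice.

Fix the algorithm's random seed, and restrict all points to the first $n$ coordinates. At the $t$-th query $x_t$, reveal $Z(u_t)$ and $\nabla Z(u_t)$, where $u_t=x_t/\sqrt n$. These determine the oracle's answer, and they are linear functionals of the standard Gaussian vector $J$. Let $E_t$ be the span of the functionals revealed up to time $t$. Let $E_t'\subset E_t$ be the span of those that come from gradients. Its codimension in $E_t$ is at most $t$.

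The spaces $E_t$ and $E_t'$ are determined before the $t$-th answer. By induction, given the first $t$ answers, the projection of $J$ on $E_t^\perp$ is standard Gaussian. Split $E_t\cap E_{t-1}^\perp$ into its intersection with $E_t'$ and an orthogonal complement, which has dimension at most $t$. Projecting $J$ on these pieces and summing over $t$ gives
\[
J=J'+J''+J''',\qquad J'\in E_N',\qquad\E|J''|^2\le\textstyle\sum_{t\le N}t\le N^2,
\]
where $J'''$ is the projection on $E_N^\perp$.

Let $x$ be the output. The coordinates of $\mathbf Z(\bar x)$ are the inner products of $J$ with the orthonormal vectors $\bar x^{\otimes k}$. The contribution of $J'$ has the form $(k\sum_t\langle v_t,\bar x\rangle\langle u_t,\bar x\rangle^{k-1})_k$ for some vectors $v_t$, so it lies in $\cV$. The contributions of $J''$ and $J'''$ have $L^2$ norms at most $N$ and $\sqrt D$. So with probability at least $0.99$,
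\[
\dist(\mathbf Z(\bar x),\cV)\le10(N+\sqrt D).
\]
By Lemma~\ref{lem:F}(ii) and the choice of $\beta$, a sample from $p_f$ satisfies this inequality with probability at most $0.02$. The TV error, averaged over $J$, is thus at least $0.97$. It therefore exceeds $0.9$ for some admissible $f$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $\sum_j\lambda_j^2<\infty$, then $\Tr(H)$ and $\Tr(H^2)$ are bounded in $d$, and Theorem~\ref{thm:upper} applies. Assume from now on that the series diverges. Fix $N$, and take $D$ and $\cV$ from Lemma~\ref{lem:gap}. \emph{In this appendix, the constants $c$ and $C$ depend only on $N$.}

\subsection{The instance and the test}

Let $R_a=32^a$ for $1\le a\le N+1$, and let $K$ be the constant of Lemma~\ref{lem:F} for $R=R_{N+1}$. Block $b$ consists of the coordinates $4^b<j\le2\cdot4^b$. It has dimension $n_b=4^b$, and we put $\nu_b=n_b^{-1/2}=2^{-b}$. Let $\beta_b$ be the largest element of $\{1,\frac12,\frac14,\dots\}$ such that
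\[
K\beta_b\nu_b\le\lambda_{2\cdot4^b}.
\]
Since $\lambda$ is nonincreasing, $\sum_b4^b\lambda_{2\cdot4^b}^2=\infty$, and hence $\sum_b\beta_b^2=\infty$.

Fix $b_0\ge2$ with $K\nu_{b_0}\le1/2$. Let $M\ge1$ be a large number, chosen at the end. Pick disjoint finite sets $I_1,\dots,I_{N+1}$ of integers $b\ge b_0$ with $M\le\sum_{b\in I_a}\beta_b^2\le M+1$. Let $d>2N+1$ be large enough to contain all these blocks. For $b\in I_a$, let $F_b$ be an independent copy of \eqref{eq:F} with parameters $(n_b,\beta_b,R_a)$, and let $\mathbf Z_b$ be its vector of polynomials. Write $y^{(b)}$ for the restriction of $y$ to block $b$. With an independent Haar orthogonal matrix $O$, define
\[
\mathcal F(y)=\sum_a\sum_{b\in I_a}F_b(y^{(b)}),\qquad f(x)=\mathcal F(O^\top x).
\]
By Lemma~\ref{lem:F}(i), with probability at least $0.99$ we have $\|\nabla^2f\|\le1/2$, and [A1]--[A4] hold with $H=O\,\mathrm{diag}(\lambda_j^2)\,O^\top$.

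For $s\ge0$ and $z\in\R^{D-1}$, set
\[
\eta(s)=(1-2|s-1|)_+,\qquad\Psi(z)=(1-|z|^2)_+\,z,\qquad\Phi(s,z)=\eta(s)\,\Psi\big((z_k/s^k)_k\big),
\]
with $\Phi=0$ where $\eta=0$. The function $\Phi$ is Lipschitz, compactly supported, semialgebraic, and bounded by $1$. The test statistics are
\[
S_a(y)=\sum_{b\in I_a}\beta_b\Phi_b(y),\qquad\text{where }\Phi_b(y)=\Phi\big(|u|,\mathbf Z_b(u)\big)\text{ with }u=\nu_by^{(b)} .
\]
By homogeneity, $\Phi_b(y)=\eta(|u|)\Psi(\mathbf Z_b(\bar u))$.

The truncation $\Psi$ preserves the direction of a Gaussian mean:
\begin{equation}\label{eq:radial}
\E\Psi(\xi+\mu)=\kappa(|\mu|)\,\mu,\qquad\kappa(t)\ge ce^{-t^2/2}.
\end{equation}
The identity follows from rotational symmetry. The inequality follows from $t\sinh t\ge t^2$ and
\[
\langle\mu,\E\Psi(\xi+\mu)\rangle=e^{-|\mu|^2/2}\,\E\big[(1-|\xi|^2)_+\langle\mu,\xi\rangle\sinh\langle\mu,\xi\rangle\big].
\]

\begin{lemma}\label{lem:target}
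Draw $f$ and then $X\sim p_f$. With probability at least $0.99$,
\[
\min_a\dist\big(S_a(O^\top X),\cV\big)\ge cM-C\sqrt M .
\]
\end{lemma}

\begin{proof}
The measure $p_{\mathcal F}$ is a product over blocks, so the $\Phi_b(O^\top X)$ are independent. By Lemma~\ref{lem:F}(ii) and \eqref{eq:radial}, $\E\Phi_b$ is within $C\nu_b$ of $-\kappa_b\beta_b\one$ for some $\kappa_b\ge c$. Thus $\E S_a$ is within $C$ of $-t\one$ for some $t\ge cM$, and $\E|S_a-\E S_a|^2\le M+1$. Now apply Lemma~\ref{lem:gap} and Chebyshev's inequality.
\end{proof}

\subsection{Reduction to fixed coefficients}

Let $\xi_1,\dots,\xi_{N+1}$ be standard Gaussian vectors in $\R^d$, independent of each other and of the tensors defining $\mathcal F$. For an array $\theta=(A_{ti},B_{ti})$ of real numbers, define
\begin{equation}\label{eq:span}
y_t=\sum_{i\le t}B_{ti}\xi_i+\sum_{i<t}A_{ti}\nabla\mathcal F(y_i)\quad(1\le t\le N+1),\qquad y^\theta=y_{N+1}.
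\end{equation}
This recursion acts on each block separately. The next lemma is a rotation argument of the kind used for Gaussian targets by \citet{chewi}.

\begin{lemma}\label{lem:span}
Any algorithm with $N$ queries can be coupled with such vectors $\xi_t$ so that its output $x$ satisfies $O^\top x=y^\theta$ for some random $\theta$.
\end{lemma}

\begin{proof}
Condition on the tensors and on the algorithm's seed. Let $x_1,\dots,x_N$ be the queries, $x_{N+1}$ the output, and $y_t=O^\top x_t$. We construct the $\xi_t$ in order. After step $t$ we will have revealed $\xi_1,\dots,\xi_t$ and the restriction of $O$ to
\[
E_t=\mathrm{span}\{\xi_i,\nabla\mathcal F(y_i):i\le t\}.
\]
Given this information, $O$ is uniform among the orthogonal maps with that restriction.

At step $t$, the point $x_t$ is determined by what has been revealed. Choose a unit vector $e\perp OE_{t-1}$ with $x_t\in OE_{t-1}+\R e$. Then $O^\top e$ is uniform on the unit sphere of $E_{t-1}^\perp$. Multiply it by an independent chi variable with $\dim E_{t-1}^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $E_{t-1}$. The result $\xi_t$ is standard Gaussian and independent of the past, and $y_t\in E_{t-1}+\R\xi_t$. Finally reveal $O\nabla\mathcal F(y_t)$. Together with $\mathcal F(y_t)$, this is the oracle's answer.
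\end{proof}

\begin{lemma}\label{lem:unif}
For each $a$, \ $\E\sup_\theta|S_a(y^\theta)-\E S_a(y^\theta)|\le C\sqrt M$.
\end{lemma}

\begin{proof}
Fix a coordinate of $\R^{D-1}$, and let $\varphi_b(\theta)$ be that coordinate of $\Phi_b(y^\theta)$. These processes are independent over $b$, continuous in $\theta$, and bounded by $1$.

Fix a realization. Once we specify which of the three pieces of $\chi$ is used at each query, the iterates in block $b$ are polynomials in $\theta$ of degree at most $C$. There are $3^N$ such specifications, and $\Phi$ is a fixed semialgebraic function. So whether $\varphi_b(\theta)$ exceeds a given threshold is determined by the signs of at most $C$ polynomials in $\theta$ of degree at most $C$. These bounds do not depend on $n_b$.

The array $\theta$ has at most $C$ entries. By the sign-pattern bound of \citet{warren}, any $l$ blocks and thresholds produce at most $(Cl)^C$ patterns as $\theta$ varies. This is less than $2^l$ once $l$ exceeds a constant. Lemma~\ref{lem:pollard} now applies.
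\end{proof}

\subsection{Fixed coefficients fail at most scales}

\begin{lemma}\label{lem:key}
For every deterministic $\theta$ there is an $a$ such that $\dist(\E S_a(y^\theta),\cV)\le C$. The constant does not depend on $\theta$ or $M$.
\end{lemma}

\begin{proof}
Let $B_t=(B_{t1},\dots,B_{tt},0,\dots,0)\in\R^{N+1}$. The $N+1$ intervals $(R_a/4,8R_a)$ are disjoint. So we can choose $a$ such that, with $R=R_a$,
\begin{equation}\label{eq:avoid}
|B_t|^2\le R/4\quad\text{or}\quad|B_t|^2\ge8R\qquad\text{for each }t\le N .
\end{equation}
Let $s_0=|B_{N+1}|$ and $\rho_i=\langle B_i,B_{N+1}\rangle/s_0$, with $\rho_i=0$ if $s_0=0$. Let $V_\theta$ be the span of the $N$ vectors $(k\rho_i^{k-1})_k$. It is a linear subspace contained in $\cV$, and it does not depend on the block. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\sum_{b\in I_a}\beta_b\dist\big(\E\Phi_b(y^\theta),V_\theta\big)\le C .
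\end{equation}

\emph{Step 1: polynomial surrogates.} Consider one block of dimension $n=\nu^{-2}$ and amplitude $\beta$, and restrict all vectors to it. Put $u_t=\nu y_t$ and $z_t=\nu\sum_iB_{ti}\xi_i$. Then \eqref{eq:span} reads
\[
u_t=z_t+\beta\nu^2\sum_{i<t}A_{ti}\nabla(\chi_RZ)(u_i).
\]
The gradient here equals $\nabla Z(u_i)$ if $|u_i|^2<R$, and it vanishes if $|u_i|^2>2R$. For each $\sigma\subset\{1,\dots,N\}$ define
\[
u_t^\sigma=z_t+\beta\nu^2\sum_{i\in\sigma,\,i<t}A_{ti}\nabla Z(u_i^\sigma),\qquad
v^\sigma=\Big(\beta k\sum_{i\in\sigma}A_{N+1,i}\langle B_i,B_{N+1}\rangle^{k-1}\Big)_{k}.
\]
We call the following $2^N(N+2)$ random vectors the \emph{remainders}:
\[
\Delta_t^\sigma=\frac{u_t^\sigma-z_t}{1+|B_t|}\quad(1\le t\le N+1),\qquad
\Delta_0^\sigma=\frac{\mathbf Z(u_{N+1}^\sigma)-\mathbf Z(z_{N+1})-v^\sigma}{1+|v^\sigma|}.
\]
For each remainder $\Delta$, the quantity $|\Delta|^2$ is a polynomial of degree at most $C$ in independent Gaussian variables.

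\emph{Step 2: second moments.} Fix $\theta$, $\beta$ and a remainder $\Delta$, and let $n$ range over all positive integers. We claim that
\begin{equation}\label{eq:poly}
\E|\Delta|^2=P_\Delta(\nu),\qquad\text{where $P_\Delta$ is a polynomial of degree at most $C$ with }P_\Delta(0)=0 .
\end{equation}
Expand $|\Delta|^2$ by multilinearity. Each term is a product of three factors: a coefficient independent of $n$, a power $\nu^j$ with $0\le j\le C$, and a complete contraction of at most $C$ copies of the tensors $J_k$ and vectors $\xi_i$. By Wick's formula, the mean of a contraction is a sum over pairings, each of which contributes a fixed power of $n$. So $\E|\Delta|^2$ is a Laurent polynomial in $\nu$ with exponents at most $C$. It remains to show that it tends to $0$ as $n\to\infty$. By Lemma~\ref{lem:cw}, it is enough to show that $\Delta\to0$ in probability.

In this paragraph only, the implied constants may depend on $\theta$. We have $z_t=O_P(1)$. By Lemma~\ref{lem:F}(i), the first two derivatives of each $Z_k$ are $O_P(1/\nu)$ uniformly on bounded sets. Induction on $t$ gives $u_t^\sigma-z_t=O_P(\nu)$, which settles the case $t\ge1$. Taylor's formula then gives
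\[
Z_k(u_{N+1}^\sigma)-Z_k(z_{N+1})=\beta\sum_{i\in\sigma}A_{N+1,i}\,\nu^2\langle\nabla Z_k(z_{N+1}),\nabla Z(z_i)\rangle+O_P(\nu).
\]
Condition on $z_i$ and $z_{N+1}$, and take an orthonormal basis of their orthogonal complement. In this basis, the coordinates of the two gradients form i.i.d.\ centered Gaussian pairs with variances $O_P(1)$ and covariance $k\langle z_i,z_{N+1}\rangle^{k-1}$. The at most two remaining coordinates are $O_P(1)$. Also $\langle z_i,z_{N+1}\rangle\to\langle B_i,B_{N+1}\rangle$. By the law of large numbers, the right side converges in probability to $v_k^\sigma$. This proves \eqref{eq:poly}.

\emph{Step 3: few scales are critical.} For $b\in I_a$, take $\beta=\beta_b$. Call a remainder \emph{small} if $P_\Delta(\nu_b)\le1$, and \emph{large} otherwise. This classification is deterministic. Define $\omega_b\in(0,1]$ by
\[
\omega_b^{16}=\max\Big\{\nu_b,\ \max_\Delta\min\big(P_\Delta(\nu_b),1/P_\Delta(\nu_b)\big)\Big\}.
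\]
Blocks with the same value of $\beta_b$ share the same polynomials $P_\Delta$. By Lemma~\ref{lem:poly}, for any fixed $c>0$ the sum of $\omega_b^c$ over such blocks is at most $C$. The possible values of $\beta_b$ sum to $2$, so
\begin{equation}\label{eq:sum}
\sum_{b\in I_a}\beta_b\,\omega_b^c\le C .
\end{equation}
To obtain \eqref{eq:goal}, we will show that
\begin{equation}\label{eq:block}
\dist\big(\E\Phi_b(y^\theta),V_\theta\big)\le C\omega_b^c .
\end{equation}
Since $|\Phi_b|\le1$, we may assume that $\omega=\omega_b$ is below any fixed constant.

\emph{Step 4: the true iterates equal a surrogate.} Let $\zeta=\mathbf Z(\bar z_{N+1})$, which is standard Gaussian in $\R^{D-1}$. Let $\mathcal G$ be the event that
\begin{itemize}
\item $|\Delta|\le\omega^4$ for every small remainder, and $|\Delta|\ge\omega^{-4}$ for every large one;
\item $\big||z_t|-|B_t|\big|\le\omega^4|B_t|$ for every $t$, and $|\zeta|\le1/\omega$.
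\end{itemize}
Small remainders have $\E|\Delta|^2\le\omega^{16}$, and large ones have $\E|\Delta|^2\ge\omega^{-16}$. Apply Lemma~\ref{lem:cw} to the large remainders and Markov's inequality to everything else. This gives $\mathbb P(\mathcal G^{\mathsf c})\le C\omega^c$. On $\mathcal G$, for $t\ge1$,
\begin{equation}\label{eq:norms}
\big||u_t^\sigma|-|B_t|\big|\le2\omega^4(1+|B_t|)\ \text{ if $\Delta_t^\sigma$ is small},\qquad|u_t^\sigma|\ge\omega^{-4}\ \text{ if it is large}.
\end{equation}
For $t\ge1$, the remainder $\Delta_t^\sigma$ depends only on $\sigma\cap\{1,\dots,t-1\}$. So we may define a deterministic set $\sigma$ inductively: $t\in\sigma$ if and only if $|B_t|^2\le R/4$ and $\Delta_t^\sigma$ is small. By \eqref{eq:avoid} and \eqref{eq:norms}, on $\mathcal G$ we have $|u_t^\sigma|^2<R$ for $t\in\sigma$, and $|u_t^\sigma|^2>2R$ for all other $t\le N$. By induction, $u_t=u_t^\sigma$ on $\mathcal G$ for all $t\le N+1$.

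\emph{Step 5: the mean of the statistic.} There are three cases, and which one holds is deterministic.

First, suppose that $\Delta_{N+1}^\sigma$ is large or that $s_0\notin[1/4,2]$. By \eqref{eq:norms}, $\eta(|u_{N+1}|)=0$ on $\mathcal G$. So $\Phi_b=0$ on $\mathcal G$, and \eqref{eq:block} holds. In the remaining cases, on $\mathcal G$,
\[
\big||u_{N+1}|-s_0\big|\le C\omega^4,\qquad|Z_k(z_{N+1})-s_0^k\zeta_k|\le C\omega^3,\qquad|\mathbf Z(z_{N+1})|\le C/\omega .
\]

Second, suppose that $\Delta_0^\sigma$ is large or that $|v^\sigma|\ge\omega^{-2}$. Then $|\mathbf Z(u_{N+1})|\ge\omega^{-2}/2-C/\omega$ on $\mathcal G$. Since $\Phi$ has compact support, again $\Phi_b=0$ on $\mathcal G$.

In the last case, $|Z_k(u_{N+1})-s_0^k\zeta_k-v_k^\sigma|\le C\omega^2$ on $\mathcal G$. The deterministic vector $\mu=(v_k^\sigma/s_0^k)_k$ lies in $V_\theta$. Since $\Phi$ is bounded and Lipschitz,
\[
\big|\E\Phi_b(y^\theta)-\eta(s_0)\,\E\Psi(\zeta+\mu)\big|\le C\omega^c .
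\]
By \eqref{eq:radial}, $\E\Psi(\zeta+\mu)$ is a multiple of $\mu$. This proves \eqref{eq:block}, and \eqref{eq:sum} gives \eqref{eq:goal}.
\end{proof}

\subsection{Completing the proof}

By Lemmas~\ref{lem:unif} and~\ref{lem:key}, with probability at least $0.99$ we have $\min_a\dist(S_a(y^\theta),\cV)\le C\sqrt M$ for all $\theta$ simultaneously. By Lemma~\ref{lem:span}, the output $x$ of any algorithm with $N$ queries therefore satisfies
\[
\min_a\dist\big(S_a(O^\top x),\cV\big)\le C\sqrt M
\]
with probability at least $0.99$. Choose $M$ large in terms of $N$. By Lemma~\ref{lem:target}, a sample from $p_f$ satisfies this inequality with probability at most $0.01$. So the TV error, averaged over the instance, is at least $0.98$. With probability at least $0.99$ the instance satisfies [A1]--[A4] and $\|\nabla^2f\|\le1/2$. Hence the error exceeds $0.9$ on one such instance. This holds for all sufficiently large $d$. \qed

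\section{Auxiliary lemmas}

\begin{lemma}[{\citealp[Theorem 3]{ccsw}}]\label{lem:prox}
Let $p_f$ satisfy the $\alpha$-LSI, and let $q\ge1$, with $\mathcal R_1=\KL$. Each iteration of the proximal sampler with step size $h$ multiplies $\mathcal R_q(\cdot\|p_f)$ by at most $(1+\alpha h)^{-2/q}$. Hence, by data processing, $k+1$ ideal steps at level $h$ multiply $\mathcal R_q(\cdot\|p^h)$ by at most $(1+\alpha h)^{-2k/q}$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 8]{cw}}]\label{lem:cw}
Let $W$ be a nonzero, nonnegative polynomial of degree at most $k$ in any number of independent standard Gaussian variables. Then $\mathbb P(W\le t\,\E W)\le Ckt^{1/k}$ for all $t>0$, with an absolute constant $C$.
\end{lemma}

\begin{lemma}[{\citealp[Sections 4 and 7]{pollard}}]\label{lem:pollard}
Let $\varphi_b(\theta)$, for $b$ in a finite set, be independent processes that are continuous in a Euclidean parameter $\theta$ and bounded by $1$. Suppose that for every realization, every $l$ indices and all thresholds $t_b$, the indicators of $\varphi_b(\theta)>t_b$ take fewer than $2^l$ patterns as $\theta$ varies. Then, for all real $\beta_b$,
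\[
\E\sup_\theta\Big|\sum_b\beta_b\big(\varphi_b(\theta)-\E\varphi_b(\theta)\big)\Big|\le C(l)\Big(\sum_b\beta_b^2\Big)^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $P$ be a real polynomial of degree at most $k$ with $P(0)=0$, and let $s>0$. Then
\[
\sum_{b\in\mathbb Z}\min\big(|P(2^{-b})|,\,1/|P(2^{-b})|\big)^s\le C(k,s).
\]
\end{lemma}

\begin{proof}
We may assume $P\ne0$. Write $P(\nu)=a\nu^j\prod_i(\nu-z_i)$, with $j\ge1$ and nonzero complex numbers $z_i$. Put $\tilde P(\nu)=|a|\nu^j\prod_i\max(\nu,|z_i|)$. For all but at most $2k$ integers $b$, the point $\nu=2^{-b}$ lies outside every interval $(|z_i|/2,2|z_i|)$. At these points, $|P(\nu)|$ is within a factor $2^k$ of $\tilde P(\nu)$. Since $\tilde P(\nu/2)\le\tilde P(\nu)/2$, the corresponding sum for $\tilde P$ is bounded by two geometric series. The total is at most $2k+2^{ks+1}/(1-2^{-s})$.
\end{proof}

\end{document}
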